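\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\wit}{\mathsf{wit}}
\newcommand{\ac}{\ensuremath{\mathrm{AC}^0}}
\newcommand{\dlcore}{\ensuremath{\textup{DL-Lite}_{\textup{core}}}}
\newcommand{\dlcoreh}{\ensuremath{\textup{DL-Lite}_{\textup{core}}^{\mathcal H}}}
\newcommand{\dlboolh}{\ensuremath{\textup{DL-Lite}_{\textup{bool}}^{\mathcal H}}}
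\newcommand{\dl}{\ensuremath{\textup{DL-Lite}_{\textup{bool}}^{(\mathcal{HN})\mathcal O}}}

\title{Cost-Based Query Answering in DL-Lite:\\ Number Restrictions and Logarithmic Cost Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We investigate the data complexity of querying weighted DL-Lite knowledge bases when interpretations may violate axioms and assertions up to a total cost $k$. Bienvenu and Mani\`ere proved that, for \dlboolh\ and constant $k$, possible answers to conjunctive queries and certain answers to instance queries are first-order rewritable, hence in \ac. We strengthen this theorem in two directions. First, we extend it to ontologies with nominals, role disjointness, and unqualified number restrictions on roles without proper sub-roles, where finite interpretations no longer suffice. Second, we let $k$ grow with the size $n$ of the data. In the extended logic, both problems can be solved in time $2^{O(k)}n^{O(1)}$, and if role inclusions have infinite weight, they remain in uniform \ac\ for $k=O(\log n)$. Neither condition of the latter result can be dropped. One role inclusion of finite weight can rule out \ac\ for every cost bound that tends to infinity, and under the Exponential Time Hypothesis every superlogarithmic bound rules out polynomial time.
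\end{abstract}

\section{Introduction}

In ontology-mediated query answering, an ontology written in a description logic (DL) is used to derive answers that a dataset only implies. The DL-Lite family is the usual choice for large datasets, because its main reasoning tasks can be compiled into first-order (FO) queries and so have \ac\ data complexity \citep{CDLLR07,ACKZ09}. Classical entailment is of no use, however, once the data contradict the ontology. The cost-based semantics of \citet{BBJ24} address this by charging a weight for each violation of an axiom or assertion. A query is \emph{possible} if it holds in some interpretation of cost at most $k$, and \emph{certain} if it holds in all of them.

\citet{BM26}, cited below as BM, determined the data complexity of these semantics for a wide range of DLs. Most cases are intractable. The exception is their Theorem~8: for \dlboolh\ and a \emph{fixed} bound $k$, possible answers to conjunctive queries and certain answers to instance queries are FO-rewritable. They also show that certain answers to conjunctive queries are coNP-hard for $k=1$, and that tractability is lost when $k$ is unrestricted, both already in \dlcore.

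This leaves two questions. The first concerns the logic. BM expect their bounds to extend to role disjointness, and they leave functionality and number restrictions open, pointing out that these call for infinite interpretations. The second concerns the bound. Larger datasets contain more errors, so one would like to know how fast $k$ may grow with the size $n$ of the data. Their rewriting, which quantifies over up to $k^{O(k)}$ individuals, is designed for constant $k$.

We answer both questions for the problems covered by their theorem; see Table~\ref{tab}. Our logic \dl\ adds nominals, role disjointness and number restrictions to \dlboolh, under the customary condition that counted roles have no proper sub-roles. Section~\ref{sec:upper} proves FO-rewritability for fixed $k$ and gives an algorithm running in time $2^{O(k)}n^{O(1)}$. Section~\ref{sec:lower} identifies two obstacles to low complexity: role inclusions of finite weight and, under the Exponential Time Hypothesis (ETH), superlogarithmic bounds. Section~\ref{sec:log} shows that in the absence of both, the problems are in uniform \ac. The results for growing $k$ are new even for \dlcore. Proofs omitted from the body are given in full in the appendix.

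We keep the overall plan of BM, which confines all violations to a small core and lets the other individuals imitate violation-free elements. The condition on counted roles and the idea of supplying missing successors by unravelling come from classical DL-Lite \citep{PLCDLR08,ACKZ09}. Separating scarce from plentiful elements is a familiar device in two-variable logic with counting \citep{GOR97}. Parameterized algorithms for cardinality-based database repairs were studied by \citet{LB07}. Section~\ref{sec:log} uses colour coding \citep{AYZ95}, whose use in constant depth was developed by \citet{BST15}, among others.

\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
 & fixed $k$ & $k=O(\log n)$ & superlogarithmic $k$\\
\midrule
\dlboolh\ (BM) & FO & in NP / coNP & in NP / coNP\\[4pt]
\dl, hard RIs & FO (Thm.~\ref{thm:fo}) & in \ac\ (Thm.~\ref{thm:log}) & not in P$^\ast$ (Thm.~\ref{thm:eth})\\[4pt]
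\dl, any weights & FO (Thm.~\ref{thm:fo}) & in P (Thm.~\ref{thm:fpt}), & not in P$^\ast$ (Thm.~\ref{thm:eth})\\
 & & not in \ac\ (Thm.~\ref{thm:soft}) & \\
\bottomrule
\end{tabular}
\caption{Data complexity of bounded-cost satisfiability, possible answers to conjunctive queries, and certain answers to instance queries. A role inclusion (RI) is hard if its weight is infinite. Negative entries hold for some fixed TBox and query. $^\ast$: assuming ETH.}
\label{tab}
\end{table}

\section{Preliminaries}

\paragraph{Description logic knowledge bases}
A \emph{role} is a role name $r$ or its inverse $r^-$, with $(r^-)^-=r$. Concepts are given by
\[
\mathsf C ::= \top \mid \mathsf A \mid \{a\} \mid \exists r.\mathsf{Self} \mid {\geq}j\,r \mid \neg\mathsf C \mid \mathsf C\sqcap\mathsf C,
\]
where $\mathsf A$ is a concept name, $a$ an individual name, $r$ a role and $j\geq1$. We write $\exists r$ for ${\geq}1\,r$ and $\bot$ for $\neg\top$. A \emph{TBox} $\T$ is a finite set of concept inclusions (CIs) $\mathsf C\sqsubseteq\mathsf C'$, role inclusions (RIs) $r\sqsubseteq s$, and role disjointness axioms $r\sqcap s\sqsubseteq\bot$. The last two kinds are \emph{role axioms}. An \emph{ABox} $\A$ is a finite set of assertions $\mathsf A(a)$ and $r(a,b)$, where $r^-(a,b)$ stands for $r(b,a)$.

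Let $\sqsubseteq^*$ be the least preorder on roles with $r\sqsubseteq^*s$ and $r^-\sqsubseteq^*s^-$ for each RI $r\sqsubseteq s$ of $\T$, and let $\equiv$ be the associated equivalence. A role is \emph{counted} if it is equivalent to $r$ or $r^-$ for some ${\geq}j\,r$ in $\T$ with $j\geq2$. We call $\T$ a \emph{\dl\ TBox} if
\begin{equation}\tag{$\dagger$}
r\sqsubseteq^*s\text{ with $s$ counted implies } r\equiv s.
\end{equation}
\dlboolh\ is the fragment without nominals, $\mathsf{Self}$, role disjointness and counted roles. Its fragment \dlcoreh\ only has RIs and inclusions and disjointness between concepts $\mathsf A$ and $\exists r$, and \dlcore\ also omits RIs. Our logic expresses functionality (${\geq}2\,r\sqsubseteq\bot$), symmetry, asymmetry, reflexivity and irreflexivity, and it contains DL-Lite$_{\mathcal R}$ and DL-Lite$_{\mathcal F}$. Without $(\dagger)$, even classical instance checking is coNP-hard in data complexity \citep{ACKZ09}.

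Interpretations $\I=(\Delta^\I,\cdot^\I)$ are defined as usual and may be infinite. The concept ${\geq}j\,r$ holds at the elements with at least $j$ $r$-successors, and $\exists r.\mathsf{Self}$ holds at $d$ if $(d,d)\in r^\I$. Like BM, we use standard names: the individuals of the TBox, ABox and query denote themselves.

\paragraph{Queries}
A \emph{Boolean conjunctive query} (BCQ) is an existentially closed conjunction of concept and role atoms, whose terms are variables or individuals. An \emph{instance query} (IQ) is a BCQ with one atom.

\paragraph{Complexity classes}
Uniform \ac\ means DLOGTIME-uniform \ac, which equals FO with built-in order and arithmetic \citep{Imm99}. On inputs of size $n$, this logic can quantify over strings of $O(\log n)$ bits and do arithmetic on numbers of that length. It can also count definable sets up to any polylogarithmic threshold \citep[see][]{DLM07}. ETH asserts that for some $\varepsilon>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\varepsilon v})$.

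\section{Weighted Knowledge Bases and Reasoning Tasks}\label{sec:sem}

We follow \citet{BBJ24} and BM, adding the natural clause for role disjointness.

\begin{definition}
A \emph{weighted knowledge base} $\KB=(\T,\A)_\omega$ gives each axiom and assertion $\alpha$ a weight $\omega(\alpha)\in\mathbb N_{>0}\cup\{\infty\}$. Those of weight $\infty$ are \emph{hard}. The \emph{violations} in $\I$ of $\mathsf C\sqsubseteq\mathsf C'$, $r\sqsubseteq s$ and $r\sqcap s\sqsubseteq\bot$ are the members of $\mathsf C^\I\setminus\mathsf C'^\I$, $r^\I\setminus s^\I$ and $r^\I\cap s^\I$, respectively. An assertion has one violation if it is false in $\I$, and none otherwise. The \emph{cost} $\omega(\I)$ is the sum of $\omega(\alpha)$ over all violations of all $\alpha$.
\end{definition}

We fix the weighted TBox and the query $q$. The input is a nonempty weighted ABox and an integer $k\geq0$, with numbers in binary, and $n$ is its size. All hidden constants may depend on the weighted TBox and on $q$. We consider three problems.
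\begin{itemize}
\item BCS: is $\KB$ \emph{$k$-satisfiable}, that is, does some interpretation have cost at most $k$?
\item CQA$_p$: does the BCQ $q$ hold in some interpretation of cost at most $k$ (written $\KB\models^k_p q$)?
\item IQA$_c$: does the IQ $q$ hold in all interpretations of cost at most $k$ (written $\KB\models^k_c q$)?
\end{itemize}
For fixed $k$, we view the input as a finite structure in the manner of BM. Its elements are the individuals of $\A$, $\T$ and $q$, with constants for those of $\T$ and $q$. Besides the relations of $\A$, it has relations that sort the assertions by weight into the classes $1,\dots,k$ and ${>}k$. A problem is \emph{FO-rewritable} if one FO sentence, without order or arithmetic, decides it on these structures.

The next lemma lets us concentrate on BCS.

\begin{lemma}\label{lem:red}
If any of Theorems~\ref{thm:fo}, \ref{thm:fpt} and~\ref{thm:log} below holds for BCS, then it holds for CQA$_p$ and IQA$_c$.
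\end{lemma}

\begin{remark}
Positive occurrences of qualified restrictions ${\geq}j\,r.\mathsf C$, such as the qualified existentials of OWL~2~QL, can be removed in the standard way. Replace each by ${\geq}j\,u$ for a fresh $u$, and add hard axioms $u\sqsubseteq r$ and $\exists u^-\sqsubseteq\mathsf C$. No interpretation becomes cheaper, and setting $u^\I=r^\I\cap(\Delta^\I\times\mathsf C^\I)$ preserves the cost. Our upper bounds therefore apply whenever the resulting TBox satisfies $(\dagger)$.
\end{remark}

\section{Upper Bounds for Arbitrary Weights}\label{sec:upper}

This section proves two theorems, in which any axiom may have finite weight.

\begin{theorem}\label{thm:fo}
For every fixed $k\geq0$, BCS, CQA$_p$ and IQA$_c$ for \dl\ are FO-rewritable.
\end{theorem}

\begin{theorem}\label{thm:fpt}
BCS, CQA$_p$ and IQA$_c$ for \dl\ can be solved in time $2^{O(k)}n^{O(1)}$.
\end{theorem}

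The construction of BM merges anonymous elements of the same type, and it lets many individuals copy the edges of a single violation-free individual. Number restrictions defeat both steps.

\begin{example}
Take hard axioms $\mathsf A\sqsubseteq\exists r$ and ${\geq}4\,r^-\sqsubseteq\bot$, and give $\exists r^-\sqsubseteq\bot$ weight~$1$. An ABox with $j$ hard $\mathsf A$-assertions has optimal cost $\lceil j/3\rceil$, attained with anonymous $r$-successors. No individual then takes part in a violation. Yet the successors cannot be merged, and the edges to them cannot be copied freely.
\end{example}

We replace small interpretations by \emph{certificates}, which describe a possibly infinite interpretation through a core of $O(k+1)$ elements. We then show that this core can be found with few guesses.

\subsection{Labels, Stars and Types}\label{sec:stars}

Let $\Ind$ be the set of individuals of $\T$ and $\A$. Assertions whose predicate is not in $\T$ can be satisfied at no cost, so we ignore them but keep their individuals. Let $R$ consist of the role names of $\T$ and their inverses, and let $m\geq1$ bound the numbers in the number restrictions of $\T$. Put $m_r=m$ if $r$ is counted and $m_r=1$ otherwise, and let $M=m|R|$.

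A \emph{label} is a set $L\subseteq R$. We write $L^-=\{r^-\mid r\in L\}$ and $\cl(L)=\{s\mid r\sqsubseteq^*s\text{ for some }r\in L\}$, and abbreviate $\cl(\{r\})$ to $\cl(r)$. For $d\neq e$, put
\[
\ell_\I(d,e)=\{r\in R\mid (d,e)\in r^\I\},\qquad \beta(d,e)=\cl(\{r\mid r(d,e)\in\A\}).
\]
Thus $\beta(d,e)=\emptyset$ unless $d$ and $e$ are individuals. A label $L$ is \emph{closed} if $L=\cl(L)$. It is \emph{clean} if a pair labelled $L$ violates no role axiom in either direction. Clean labels are closed. A closed subset of $L$ causes no violation of a role axiom that $L$ does not cause, so closed subsets of clean labels are clean.

A \emph{star} is a possibly infinite multiset of labels, in which empty labels are disregarded. The star of $d$ in $\I$ consists of the labels $\ell_\I(d,e)$ with $e\neq d$. The \emph{profile} of a star is the map
\[
\pi(r)=\min(m_r,\ \text{number of its labels that contain }r).
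\]
A role $r$ is \emph{open} in $\pi$ if $\pi(r)=m_r$. We use three simple facts throughout. Adding open roles to a star, in old or new labels, preserves its profile. The profile of a union of stars is determined by the profiles of the parts. Every star has a sub-star of at most $M$ labels with the same profile.

A \emph{type} consists of a set of concept names and nominals of $\T$, a set of role names of $\T$, and a profile. The type $\tp_\I(d)$ records the concept names and nominals true at $d$, the role names that have a loop at $d$, and the profile of the star of $d$. It determines which concepts of $\T$ hold at $d$. Hence
\begin{equation}\label{eq:cost}
\omega(\I)=\sum_d\omega_d(\tp_\I(d))+\sum_{\{d,e\},\,d\neq e}\omega_{de}(\ell_\I(d,e)).
\end{equation}
Here $\omega_d(t)$ is the weight of the CIs at $d$, the role axioms at $(d,d)$ and the assertions about $d$ alone that are violated when $d$ has type $t$. Likewise, $\omega_{de}(L)$ is the weight of the role axioms at $(d,e)$ and $(e,d)$ and the assertions between $d$ and $e$ that are violated when $(d,e)$ has label $L$. A type is \emph{free} if it contains no nominal and violates no axiom.

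For $S\subseteq R$, a star \emph{$S$-fits} a type $t$ if it acquires the profile of $t$ once finitely many labels $\cl(r)$ with $r\in S$ are added. This depends only on the profile of the star. One should think of $S$ as the roles for which fresh successors are in unlimited supply. The following lemma is our only use of $(\dagger)$.

\begin{lemma}\label{lem:ops}
Let $L'\subseteq L$ be closed labels. Each of the following operations may be applied to any number of labels of a star at once.
\begin{enumerate}
\item \emph{Splitting} $L$ into the two labels $L'$ and $\cl(L\setminus L')$ preserves the profile.
\item If $L\setminus L'\subseteq S$, then \emph{shrinking} $L$ to $L'$ preserves the property of $S$-fitting a given type.
\end{enumerate}
\end{lemma}

\subsection{Certificates of Linear Size}\label{sec:cert}

A \emph{frame} $\F=(S,D,\tau)$ consists of a set $S\subseteq R$, a finite set $D\supseteq\Ind(\T)$, and a type $\tau(d)$ for each $d\in D$, where a nominal $\{a\}$ of $\T$ is in $\tau(d)$ iff $d=a$. We write $C=D\cap\Ind$. The elements of $D\setminus C$ are \emph{anonymous}, and the individuals in $\Ind\setminus C$ are \emph{outer}.

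Elements outside $D$ may be given extra edges to $D$ as long as these use up no capacity. Accordingly, an \emph{attachment} is a family $(E_d)_{d\in D}$ of closed labels such that all roles of $E_d^-$ are open in $\tau(d)$. Its \emph{support} is $\{d\mid E_d\neq\emptyset\}$, and we put $E_e=\emptyset$ for $e\notin D$.
\begin{itemize}
\item An outer individual $b$ is \emph{placeable} if there are a free type $t$ with $\omega_b(t)=0$ and an attachment $E$ such that the labels $\beta(b,e)\cup E_e$, for $e\in(\Ind\cup D)\setminus\{b\}$, are clean and form a star that $S$-fits $t$.
\item A role $r$ is \emph{placeable on} $H\subseteq D$ if there are a free type $t$ and an attachment $E$ with support in $H$ such that $\cl(r^-)$ and the labels $E_d$ are clean and together form a star that $S$-fits $t$.
\end{itemize}
In both cases a support of size at most $M$ suffices: select at most $M$ labels that already yield the profile, and empty $E_d$ elsewhere.

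\begin{definition}
A \emph{certificate} consists of a frame $(S,D,\tau)$, a set $H\subseteq D$, a set $\B\subseteq\A$ of role assertions between $C$ and outer individuals, and labels $\lambda(d,e)=\lambda(e,d)^-$ for all distinct $d,e\in D$. Writing $\beta_\B$ for $\beta$ computed from $\A\setminus\B$, we require:
\begin{enumerate}
\item[(C1)] every $r\in S$ is placeable on $H$;
\item[(C2)] every outer individual is placeable when $\beta_\B$ is used for $\beta$;
\item[(C3)] for each $d\in D$, the star $X_d$ formed by the labels $\lambda(d,e)$, $e\in D\setminus\{d\}$, and $\beta_\B(d,b)$, $b$ outer, $S$-fits $\tau(d)$; if $d\in H$, then $X_d$ already has the profile of $\tau(d)$.
\end{enumerate}
The \emph{cost} of the certificate is $\sum_{\alpha\in\B}\omega(\alpha)+\sum_{d\in D}\omega_d(\tau(d))+\sum_{\{d,e\}\subseteq D,\,d\neq e}\omega_{de}(\lambda(d,e))$.
\end{definition}

The elements of $H$ are shared by all fresh successors. By (C3) they need no fresh successors themselves, so unravelling never labels a pair twice.

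\begin{lemma}\label{lem:sound}
If there is a certificate of cost at most $k$, then $\KB$ is $k$-satisfiable.
\end{lemma}

A plain converse would suffice for Theorem~\ref{thm:fo}, but trying all sets $C$ takes time $n^{O(k)}$. We therefore prove more: an individual of the core can be replaced by an anonymous copy unless it is exposed by a simple test.

Call a pair $(a,b)$ \emph{tight} in a frame if $a\in C$, $b$ is outer, and some role of $\beta(a,b)$ is not open in $\tau(a)$. Given $S$, call an individual $a$ a \emph{seed} if $\beta(b,a)\not\subseteq S$ for some $b\neq a$. Given also $\I$, call $a$ \emph{marked} if it is a seed or some $\ell_\I(a,e)$ is not closed. For finite $U\subseteq\Delta^\I$ and $\Ind(\T)\subseteq C\subseteq U\cap\Ind$, let $\F_C$ be the frame with roles $S$, elements $\hat x$ for $x\in U$, and types $\tau(\hat x)=\tp_\I(x)$. Here $\hat x=x$ if $x\in C$, and otherwise $\hat x$ is a fresh anonymous element. An outer individual $b$ is \emph{exposed} in $\F_C$ if it is not placeable or $(a,b)$ is tight for some marked $a$.

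\begin{lemma}\label{lem:key}
There is a constant $\gamma$, depending only on $\T$, with the following property. If $\omega(\I)\leq k$, then there are $S\subseteq R$ and $H\subseteq U\subseteq\Delta^\I$ with $|H|\leq M|R|$ and $|U|\leq\gamma(k+1)$ such that $U$ contains $\Ind(\T)$ and all marked individuals, and for every $C$ with $\Ind(\T)\subseteq C\subseteq U\cap\Ind$:
\begin{enumerate}
\item every individual exposed in $\F_C$ belongs to $U$;
\item $\F_C$ has at most $k+M|C|$ tight pairs;
\item if $H\cap\Ind\subseteq C$ and no individual is exposed, then $\F_C$ extends to a certificate of cost at most $k$ in which $\B$ contains only assertions on tight pairs.
\end{enumerate}
\end{lemma}

\subsection{The Rewriting and the Search Procedure}\label{sec:search}

Throughout, let $N=\gamma(k+1)$.

\begin{proof}[Proof of Theorem~\ref{thm:fo}]
Apply Lemma~\ref{lem:key} with $C=U\cap\Ind$. By Point~1, no individual is exposed. Together with Lemma~\ref{lem:sound}, this shows that $\KB$ is $k$-satisfiable iff it has a certificate of cost at most $k$ with $|D|\leq N$. Such a certificate has $|\B|\leq k$.

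Up to the identity of the individuals in $C$ and $\B$, there are finitely many candidates, independently of $\A$. The rewriting has one disjunct for each candidate that satisfies (C1). The disjunct existentially quantifies the distinct members of $C\setminus\Ind(\T)$ and the outer endpoints of the assertions of $\B$, and checks that these assertions are in $\A$. In terms of these variables, $\beta_\B(x,y)=L$ is quantifier-free. The profile of each star in (C2) and (C3) is thus definable by counting up to $m$. Condition (C2) is a universal quantifier over outer individuals followed by a finite disjunction over types and attachments. The bound on the cost is a Boolean combination of weight relations.
\end{proof}

For growing $k$, we build the frame by a nondeterministic procedure. It maintains a set $C$, initially empty, and a list of unused types. To \emph{admit} an individual is to guess a type and a mark bit for it, add it to $C$, and delete one occurrence of that type from the list, rejecting if there is none. The current frame consists of $C$ and one anonymous element for each entry of the list. Exposure refers to the guessed marks.
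\begin{enumerate}
\item Guess $S\subseteq R$, a list of at most $N$ types, and at most $M|R|$ individuals. Admit these individuals, the seeds and the members of $\Ind(\T)$, each once. Reject if the condition on nominals fails.
\item While some individuals are exposed, admit all of them. Reject if the condition on nominals fails.
\item Reject if there are more than $k+MN$ tight pairs. Guess $H\subseteq D$, a set $\B$ of assertions on tight pairs, and a profile $\pi_d$ for each $d\in D$. Check (C1)--(C3), assuming that the labels $\lambda(d,\cdot)$ have profile $\pi_d$.
\item Let $k'=k-\sum_{\alpha\in\B}\omega(\alpha)-\sum_{d}\omega_d(\tau(d))$, and reject if $k'<0$. Accept iff some $\lambda$ gives each $d\in D$ the profile $\pi_d$ and has $\sum\omega_{de}(\lambda(d,e))\leq k'$.
\end{enumerate}
We call the test in Step~4 the \emph{labelling problem}.

\begin{lemma}\label{lem:search}
The procedure has an accepting run iff $\KB$ is $k$-satisfiable. Each run guesses at most $M|R|$ individuals and $O(k+1)$ further bits.
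\end{lemma}

\begin{proof}
At most $N$ individuals are admitted, which bounds the guesses. An accepting run yields a certificate of cost at most $k$, so Lemma~\ref{lem:sound} applies.

Conversely, let $\omega(\I)\leq k$ and take $S,H,U$ from Lemma~\ref{lem:key}. The run \emph{guided by $\I$} guesses $S$, the types of the elements of $U$ with multiplicities, and $H\cap\Ind$. It gives each admitted individual its type and mark in $\I$. Step~1 admits only members of $U$, and by Point~1 so does Step~2. The current frame is therefore always $\F_C$, up to renaming anonymous elements, and neither step rejects. When the loop ends, Points~2 and~3 provide successful guesses for Steps~3 and~4.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
We enumerate the $2^{O(k)}n^{O(1)}$ runs. Steps~1--3 take time polynomial in $n+k$, since supports of size at most $M$ suffice. For Step~4, we process the pairs of $D$ one at a time and store, for each tuple of profiles, the least cost of a labelling of the processed pairs that produces it. There are at most $(m+1)^{|R|N}$ tuples, so this dynamic program runs within the claimed bound.
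\end{proof}

\section{Lower Bounds}\label{sec:lower}

Theorem~\ref{thm:fpt} gives polynomial time for $k=O(\log n)$. We show that this cannot be improved to \ac\ for all TBoxes, and that under ETH the range of $k$ cannot be enlarged. We state both results for BCS. They carry over to CQA$_p$ and IQA$_c$: for $q=\exists x\,\mathsf F(x)$ with $\mathsf F$ fresh, $k$-satisfiability is equivalent both to $\KB\models^k_pq$ and to $\KB\not\models^k_cq$.

\subsection{Role Inclusions of Finite Weight}\label{sec:soft}

\begin{theorem}\label{thm:soft}
There is a weighted \dlcoreh\ TBox, hard except for one RI, such that for every function $f$ tending to infinity, no family of constant-depth polynomial-size circuits decides BCS on all inputs with $k\leq f(n)$.
\end{theorem}

The TBox gives weight $1$ to $r\sqsubseteq s$ and has the hard axioms
\[
\mathsf A\sqsubseteq\exists u,\qquad \exists u^-\sqsubseteq\mathsf A,\qquad u\sqsubseteq r,\qquad \mathsf A\sqcap\exists s\sqsubseteq\bot,\qquad \mathsf A\sqcap\mathsf Z\sqsubseteq\bot .
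\]
An instance of $\mathsf A$ pays for each outgoing $r$-edge. It saves one unit by using an asserted $r$-edge as its $u$-edge, which passes $\mathsf A$ on to the target. This reuse of a violated edge is adapted from Example~1 of BM. Along a single path, passing $\mathsf A$ on costs as much as it saves. It pays off when paths merge in a binary tree, and we use this to simulate the composition of permutations.

\subsection{Superlogarithmic Cost Bounds}

The second bound follows by padding a reduction of BM.

\begin{theorem}\label{thm:eth}
Assume ETH. There is a hard \dlcore\ TBox for which BCS has no $2^{o(k)}n^{O(1)}$ algorithm and, whenever $f(n)/\log n\to\infty$, no polynomial-time algorithm on the inputs with $k\leq f(n)$.
\end{theorem}

\begin{proof}
The proof of Theorem~5 of BM gives a fixed TBox of hard concept disjointness axioms. It maps a graph with $e$ edges, in polynomial time, to a weighted ABox that is $4e$-satisfiable with this TBox iff the graph is 3-colourable. Under ETH, there is $\delta>0$ such that 3-colourability of graphs without isolated vertices cannot be decided in time $O(2^{\delta e})$ \citep{IPZ01}. The first claim follows.

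Suppose that time $O(n^c)$ suffices for $k\leq f(n)$, where $c\geq1$, and let $\varepsilon=\delta/(3c)$. For large $e$, pad the ABox with assertions on a fresh concept name so that $\varepsilon e\leq\log n\leq2\varepsilon e$. Then $4e\leq f(n)$ for large $e$, and 3-colourability is decided in time $O(2^{\delta e})$, a contradiction.
\end{proof}

\section{Constant Depth for Logarithmic Cost Bounds}\label{sec:log}

The lower bounds leave open the case of hard RIs and logarithmic $k$. Here the \ac\ bound survives. CIs, role disjointness axioms and assertions may still have arbitrary weights.

\begin{theorem}\label{thm:log}
For every weighted \dl\ TBox whose RIs are hard and every constant $c$, BCS, CQA$_p$ and IQA$_c$ are in uniform \ac\ on the inputs with $k\leq c\log n$.
\end{theorem}

The procedure of Section~\ref{sec:search} now guesses $O(\log n)$ bits, which FO quantifiers can do. Two of its parts remain sequential: the loop in Step~2 and the dynamic program for Step~4.

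The loop is short because an individual attaches to at most $M$ elements. It can only stop being placeable when the anonymous elements of some type have almost run out.

\begin{lemma}\label{lem:rounds}
Suppose that all RIs are hard, and let $\theta$ be the number of types. A run guided by an interpretation of cost at most $k$ performs at most $M\theta+1$ iterations in Step~2.
\end{lemma}

As for Step~4, only $O(k+1)$ pairs of $D$ matter in a labelling, but listing them takes about $k\log k$ bits, which is too many. We instead guess a colouring that assigns a candidate label to every pair and has a short description. The choice of pairs then separates into independent flow problems, whose cuts can be universally quantified.

\begin{lemma}\label{lem:label}
For $k\leq c\log n$, the labelling problem is in uniform \ac, with circuit size measured in $n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
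Reject every run that needs more than $M\theta+1$ iterations. By Lemmas~\ref{lem:search} and~\ref{lem:rounds}, the procedure remains correct. We express the existence of an accepting run in FO with arithmetic, quantifying all guesses existentially.

The seeds are definable from $S$. Given a definable set of individuals to admit, polylogarithmic counting checks that it has at most $N$ members and computes the rank of each. Types and marks are then read off a guessed string by rank. Counting also gives the number $n_t$ of remaining list entries of each type $t$, and we represent the anonymous elements by the pairs $(t,i)$ with $1\leq i\leq n_t$.

In a definable frame, tight pairs are definable. So is placeability, which quantifies over a support of at most $M$ elements and counts up to $m$. Each of the constantly many successive frames is therefore definable.

In Step~3, we rank $D$ and the tight pairs in order to decode the guesses, and we check (C1)--(C3) in the same way as placeability. Weights can be truncated at $k+1$, so $k'$ and the truncated values $\omega_{de}(L)$ are obtained by counting. Lemma~\ref{lem:label} handles Step~4.
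\end{proof}

The \emph{optimal-cost} semantics take for $k$ the least cost $k^*$ of an interpretation. We can find $k^*$ by testing $k=0,1,\dots$ in turn, or by quantifying over $k\leq c\log n$.

\begin{corollary}
For \dl, optimal-cost possible BCQ entailment and optimal-cost certain IQ entailment can be decided in time $2^{O(k^*)}n^{O(1)}$ on inputs with finite $k^*$. If all RIs are hard, they are in uniform \ac\ on inputs with $k^*\leq c\log n$.
\end{corollary}

\section{Conclusion}

First-order rewritability under a fixed cost bound extends to nominals, role disjointness, and number restrictions on roles without proper sub-roles. For the three problems considered, polynomial time extends to logarithmic bounds and, under ETH, no further. Membership in \ac\ extends equally far when role inclusions are hard, while a single role inclusion of finite weight can confine it to constant bounds. We have not treated certain answers to arbitrary conjunctive queries in the presence of number restrictions, nor the exact complexity of our logic for unrestricted binary cost bounds. It would also be useful to know which individual TBoxes with role inclusions of finite weight stay in \ac\ as $k$ grows.

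\begin{thebibliography}{99}\small
\bibitem[Ajtai(1989)]{Ajt89} M.~Ajtai. First-order definability on finite structures. \emph{Annals of Pure and Applied Logic} 45, 1989.
\bibitem[Alon et~al.(1995)]{AYZ95} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{Journal of the ACM} 42(4), 1995.
\bibitem[Artale et~al.(2009)]{ACKZ09} A.~Artale, D.~Calvanese, R.~Kontchakov, and M.~Zakharyaschev. The DL-Lite family and relations. \emph{Journal of Artificial Intelligence Research} 36, 2009.
\bibitem[Bannach et~al.(2015)]{BST15} M.~Bannach, C.~Stockhusen, and T.~Tantau. Fast parallel fixed-parameter algorithms via color coding. In \emph{Proc.\ IPEC}, 2015.
\bibitem[Beame et~al.(1998)]{BIP98} P.~Beame, R.~Impagliazzo, and T.~Pitassi. Improved depth lower bounds for small distance connectivity. \emph{Computational Complexity} 7, 1998.
\bibitem[Bienvenu et~al.(2024)]{BBJ24} M.~Bienvenu, C.~Bourgaux, and R.~Jean. Cost-based semantics for querying inconsistent weighted knowledge bases. In \emph{Proc.\ KR}, 2024.
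\bibitem[Bienvenu and Mani\`ere(2026)]{BM26} M.~Bienvenu and Q.~Mani\`ere. Data complexity of querying description logic knowledge bases under cost-based semantics. In \emph{Proc.\ AAAI}, 2026. arXiv:2511.07095.
\bibitem[Blass et~al.(1981)]{BEH81} A.~Blass, G.~Exoo, and F.~Harary. Paley graphs satisfy all first-order adjacency axioms. \emph{Journal of Graph Theory} 5, 1981.
\bibitem[Calvanese et~al.(2007)]{CDLLR07} D.~Calvanese, G.~De~Giacomo, D.~Lembo, M.~Lenzerini, and R.~Rosati. Tractable reasoning and efficient query answering in description logics: The DL-Lite family. \emph{Journal of Automated Reasoning} 39, 2007.
\bibitem[Durand et~al.(2007)]{DLM07} A.~Durand, C.~Lautemann, and M.~More. Counting results in weak formalisms. \emph{Dagstuhl Seminar Proceedings} 06451, 2007.
\bibitem[Gr\"adel et~al.(1997)]{GOR97} E.~Gr\"adel, M.~Otto, and E.~Rosen. Two-variable logic with counting is decidable. In \emph{Proc.\ LICS}, 1997.
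\bibitem[Immerman(1999)]{Imm99} N.~Immerman. \emph{Descriptive Complexity}. Springer, 1999.
\bibitem[Impagliazzo et~al.(2001)]{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63, 2001.
\bibitem[Lopatenko and Bertossi(2007)]{LB07} A.~Lopatenko and L.~Bertossi. Complexity of consistent query answering in databases under cardinality-based and incremental repair semantics. In \emph{Proc.\ ICDT}, 2007.
\bibitem[Poggi et~al.(2008)]{PLCDLR08} A.~Poggi, D.~Lembo, D.~Calvanese, G.~De~Giacomo, M.~Lenzerini, and R.~Rosati. Linking data to ontologies. \emph{Journal on Data Semantics} 10, 2008.
\bibitem[Rossman(2018)]{Ros18} B.~Rossman. Formulas versus circuits for small distance connectivity. \emph{SIAM Journal on Computing} 47, 2018.
\bibitem[Rossman(2024)]{Ros24} B.~Rossman. Formula size-depth tradeoffs for iterated sub-permutation matrix multiplication. In \emph{Proc.\ STOC}, 2024. arXiv:2406.16015.
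\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:sem} (Weighted Knowledge Bases and Reasoning Tasks)}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
By adding tautological CIs, we may assume that $\T$ mentions all predicates and individuals of $q$.

For CQA$_p$, take a set $Z$ of fresh individual names, one for each variable of $q$. For a map $h$ from the variables to $\Ind\cup Z$, let $\A_h$ extend $\A$ with the atoms of $h(q)$ as hard assertions, overriding any previous weight. Then $\KB\models^k_pq$ iff some $(\T,\A_h)$ is $k$-satisfiable, since the unnamed elements used by a match can be renamed to members of $Z$. There are polynomially many maps $h$, and $\A_h$, padded to size at least $n$, is computable in uniform \ac. This settles Theorems~\ref{thm:fpt} and~\ref{thm:log}.

For Theorem~\ref{thm:fo}, take a disjunction over the part of $h$ that maps into $Z$, and quantify the other values of $h$ existentially. A sentence about $\A_h$ translates into a formula about $\A$ with these parameters, by treating the finitely many new elements as separate cases at each quantifier.

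For IQA$_c$, observe that every IQ not of the form $r(a,b)$ says that a concept $\mathsf C$ is nonempty, where $\mathsf C$ is one of $\mathsf A$, $\{a\}\sqcap\mathsf A$, $\exists r$, $\{a\}\sqcap\exists r$ and $\exists r.\mathsf{Self}$, for a possibly inverse role $r$. In these cases, add the hard CI $\mathsf C\sqsubseteq\bot$. For $q=r(a,b)$, take a fresh role name $r'$ and add $r\sqcap r'\sqsubseteq\bot$ and $r'(a,b)$, both hard. The result is $k$-satisfiable iff $\KB\not\models_c^kq$, and all three upper bounds are closed under complement.

None of these constructions adds an RI or a counted role.
\end{proof}

\section{Proofs for Section~\ref{sec:upper} (Upper Bounds for Arbitrary Weights)}

\begin{proof}[Proof of Lemma~\ref{lem:ops}]
Suppose that labels $L$ of a star are each replaced by several labels whose union is $L$, with every counted role of $L$ in exactly one of them. The profile is then unchanged, since $m_r=1$ for the other roles.

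By $(\dagger)$, a counted role $s$ lies in $\cl(r)$ only if $r\equiv s$. Since $L$ and $L'$ are closed, $L\setminus L'$ is a union of $\equiv$-classes. Hence $L'$ and $\cl(L\setminus L')$ share no counted role. Their union is $L$, which proves Point~1.

For Point~2, pick one role $r$ from each $\equiv$-class in $L\setminus L'$. The label $L'$ and these labels $\cl(r)$ have union $L$, and each counted role of $L$ lies in exactly one of them. So the original profile is restored by adding labels $\cl(r)$ with $r\in S$. Even if infinitely many labels were shrunk, $m$ copies of each $\cl(r)$ suffice. We then add the labels that made the original star fit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
We build an interpretation $\J$ in which every element has an intended type. Concept names and loops are interpreted as the intended types prescribe. Pairs that receive no label below have the empty label.

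Start with the domain $D\cup\Ind$. On $D$, use the types $\tau$ and the labels $\lambda$. For each outer $b$, take $t$ and $E$ from (C2), give $b$ the type $t$, and label $(b,e)$ by $\beta_\B(b,e)\cup E_e$. If $e$ is also outer, then $E_e=\emptyset$, and this agrees with the label $\beta_\B(e,b)$ chosen for $(e,b)$.

Each element $x\notin H$ now has a star, given by (C2) or (C3), that $S$-fits its intended type. For each label $\cl(r)$ needed to complete this star, create a fresh element $z$ and label $(x,z)$ by $\cl(r)$. Take $t$ and $E$ from (C1) for $r$, give $z$ the type $t$, and label $(z,h)$ by $E_h$ for $h\in H$. Since $x\notin H$, no pair is labelled twice. The star of $z$ $S$-fits $t$, so we can treat $z$ in the same way. Let $\J$ be the limit of this process.

The star of an element outside $D$ is exactly its completed star. The star of $d\in D$ is $X_d$, completed if $d\notin H$, and enlarged through attachments by roles that are open in $\tau(d)$. Every element thus has its intended profile. It also has the intended nominals, because $\Ind(\T)\subseteq D$ and free types have none. So all types are as intended.

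In~\eqref{eq:cost}, the elements outside $D$ contribute nothing. Each pair not contained in $D$ has a clean label and satisfies its assertions from $\A\setminus\B$. Hence $\omega(\J)$ is at most the cost of the certificate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We omit the subscript $\I$ from $\ell$ and $\tp$.

\medskip\noindent\emph{Choice of $S$.}
Let $K_0$ consist of $\Ind(\T)$ and all elements that occur in a nonzero term of~\eqref{eq:cost}. Then $|K_0|\leq2k+|\Ind(\T)|$. Define
\begin{align*}
K_{i+1}&=K_i\cup\{e\mid\text{for some $d\in K_i\setminus\{e\}$, a role of $\ell(d,e)$ is not open in $\tp(d)$}\},\\
S_i&=\textstyle\bigcup\{\ell(d,e)\mid e\notin K_i,\ d\neq e\}.
\end{align*}
An element has fewer than $m$ neighbours along each role that is not open in its type, so $|K_{i+1}|\leq(M+1)|K_i|$. The sets $S_i\subseteq R$ decrease, so $S_i=S_{i+1}$ for some $i\leq|R|$. Fix such an $i$ and put $S=S_i$, $K=K_i$ and $K^+=K_{i+1}$. The definitions give two facts.
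\begin{enumerate}
\item[(F1)] If $e\notin K$, then $\tp(e)$ is free and $\omega_e(\tp(e))=0$. Moreover, for all $d\neq e$, the pair $\{d,e\}$ has cost $0$, the label $\ell(d,e)$ is clean, and $\beta(d,e)\subseteq\ell(d,e)\subseteq S$.
\item[(F2)] If $d\in K$ and $e\notin K^+$, then all roles of $\ell(d,e)$ are open in $\tp(d)$.
\end{enumerate}
By (F1), all marked individuals lie in $K$.

\medskip\noindent\emph{Choice of $H$ and $U$.}
For each element $x$, choose a set $\wit(x)$ of at most $M$ other elements such that the labels $\ell(x,y)$ with $y\in\wit(x)$ already have the profile of $\tp(x)$. Let $r\in S$. Since $S=S_{i+1}$, some $e_r\notin K^+$ has an $r$-predecessor other than itself. Hence $r^-\in\ell(e_r,d_r)$ for some $d_r\in\wit(e_r)$. Put
\[
H=K\cap\bigcup_{r\in S}\wit(e_r),\qquad U=K^+\cup\bigcup_{h\in H}\wit(h).
\]
Then $|H|\leq M|R|$ and $|U|\leq(M+1)^{|R|+1}(2k+|\Ind(\T)|)+M^2|R|$, which yields $\gamma$. Now fix $C$ as in the statement.

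\medskip\noindent\emph{Point 1.}
Let $b\in\Ind\setminus U$. If $a\in C$ is marked, then $a\in K$. By (F1) and (F2), all roles of $\beta(a,b)$ are open in $\tp(a)$, so $(a,b)$ is not tight.

To place $b$, we use the type $\tp(b)$ and transform the star of $b$ in $\I$. By (F1), each label $\ell(b,x)$ is clean and contains $\beta(b,x)$.
\begin{itemize}
\item If $x\in K$ is not an outer individual, keep the label and set $E_{\hat x}=\ell(b,x)$.
\item If $x\in K$ is an outer individual, split the label into $\beta(b,x)$ and $E_{\hat x}=\cl(\ell(b,x)\setminus\beta(b,x))$.
\item If $x\notin K$, shrink the label to $\beta(b,x)$. This is allowed because $\ell(b,x)\subseteq S$ by (F1).
\end{itemize}
All other $E_d$ are empty. By (F2), $E$ is an attachment. The resulting star is the one in the definition of placeability. Its labels are closed subsets of clean labels, and it $S$-fits $\tp(b)$ by Lemma~\ref{lem:ops}. So $b$ is not exposed.

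\medskip\noindent\emph{Point 2.}
At most $k$ tight pairs have nonzero cost in $\I$. For any other tight pair $(a,b)$, we have $\beta(a,b)\subseteq\ell(a,b)$. Then $b$ is one of the at most $M$ neighbours of $a$ along roles that are not open in $\tp(a)$.

\medskip\noindent\emph{Point 3.}
Let $\B$ consist of the assertions on tight pairs that are false in $\I$. If $(a,b)$ is tight, then $a$ is unmarked, because $b$ is not exposed. Therefore
\begin{equation}\label{eq:tight}
\ell(a,b)\text{ is closed},\qquad\beta_\B(a,b)\subseteq\ell(a,b),\qquad\beta(b,a)\subseteq S.
\end{equation}
For each tight pair $(a,b)$ with $b\in U$, put
\[
\lambda(a,\hat b)=\cl\bigl(\ell(a,b)\setminus\beta_\B(a,b)\bigr),\qquad\lambda(\hat b,a)=\lambda(a,\hat b)^-.
\]
For all remaining pairs in $U$, put $\lambda(\hat x,\hat y)=\ell(x,y)$. We show that $\F_C$, $\hat H=\{\hat h\mid h\in H\}$, $\B$ and $\lambda$ form a certificate.

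\smallskip\noindent(C1)
Let $r\in S$. The labels $\ell(e_r,x)$ with $x\in\wit(e_r)$ are clean and have the profile of the free type $\tp(e_r)$. Split $\ell(e_r,d_r)$ into $\cl(r^-)$ and a remainder, and regard the remainder as the label towards $d_r$. The labels towards elements $x\in K$ then define an attachment by (F2), with support in $\hat H$. The labels towards elements $x\notin K$ are contained in $S$ by (F1), and we shrink them to $\emptyset$. By Lemma~\ref{lem:ops}, the resulting star $S$-fits $\tp(e_r)$.

\smallskip\noindent(C2)
An outer $b$ is not exposed, so it is placeable with some $t$ and $E$. Passing from $\beta$ to $\beta_\B$ only affects the labels towards those $a$ for which $(a,b)$ is tight. There it replaces the clean label $\beta(b,a)\cup E_a$ by its closed subset $\beta_\B(b,a)\cup E_a$. The lost roles lie in $S$ by~\eqref{eq:tight}. By Lemma~\ref{lem:ops}, the same $t$ and $E$ still work.

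\smallskip\noindent(C3)
Let $x\in U$. We obtain $X_{\hat x}$ from the star of $x$ in $\I$ by treating each label $\ell(x,y)$ as follows.
\begin{enumerate}
\item[(i)] If $y\in U$ and $(x,y)$ is tight, the label is split into $\beta_\B(x,y)$ and $\lambda(x,\hat y)$, as~\eqref{eq:tight} permits.
\item[(ii)] If $x\in C$, $y\in U$ is outer and $(x,y)$ is not tight, the label is kept and $\beta(x,y)$ is added. All roles of the added label are open in $\tp(x)$.
\item[(iii)] If $(y,x)$ is tight, the label shrinks to $\lambda(\hat x,y)$. By~\eqref{eq:tight}, both labels are closed and the lost roles lie in $\beta(x,y)\subseteq S$.
\item[(iv)] If $y\notin U$, the label shrinks to $\beta_\B(\hat x,y)$, as (F1) permits.
\end{enumerate}
All other labels are kept. Cases (i) and (ii) preserve the profile, so $X_{\hat x}$ $S$-fits $\tp(x)$ by Lemma~\ref{lem:ops}.

Suppose that $x\in H$. Then $x$ is not an outer individual, so (iii) does not occur. Case (iv) does not affect the labels towards $\wit(x)\subseteq U$, which already yield the profile of $\tp(x)$. Since shrinking cannot increase a profile, $X_{\hat x}$ has exactly this profile.

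\smallskip\noindent\emph{Cost.}
Anonymous elements occur in no assertion. Hence each $\hat x$ costs at most as much as $x$, and each pair with $\lambda(\hat x,\hat y)=\ell(x,y)$ costs at most as much as $\{x,y\}$. For a tight pair $(a,b)$ with $b\in U$, the label $\lambda(a,\hat b)$ is a closed subset of $\ell(a,b)$. Its cost is thus at most that of the role axioms violated on $\{a,b\}$ in $\I$, while the assertions of $\B$ on this pair are those violated in $\I$. By (F1), $\B$ has no assertion on a pair with $b\notin U$. Comparing with~\eqref{eq:cost}, the certificate costs at most $\omega(\I)\leq k$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower} (Lower Bounds)}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
We use the following result of \citet{Ros18}, in the form given by \citet[Theorem~1.1]{Ros24}; earlier lower bounds for the same problem are due to \citet{Ajt89} and \citet{BIP98}. Consider the problem of deciding whether $\sigma_h\circ\dots\circ\sigma_1(1)=1$, given the matrices of $h$ permutations of $\{1,\dots,p\}$. For $h\leq\log\log p$, constant-depth unbounded fan-in formulas for this problem have size $p^{\Omega(\log h)}$.

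We use the TBox of Section~\ref{sec:soft}. The individuals are the pairs $(v,w)$ with $1\leq v\leq p$ and $w$ a binary word of length at most $h$. If $w$ is nonempty, the \emph{parent} of $(v,w)$ is $(\sigma_{h-|w|+1}(v),w')$, where $w'$ is $w$ without its last letter. The ABox has the following hard assertions:
\begin{itemize}
\item $r(x,y)$ whenever $y$ is the parent of $x$;
\item $\mathsf A((1,w))$ for all $w$ of length $h$;
\item $\mathsf Z((v,\epsilon))$ for all $v\neq1$, where $\epsilon$ is the empty word.
\end{itemize}
The individuals asserted to be in $\mathsf A$ and their ancestors form a complete binary tree $Y$, whose root is $(\sigma_h\circ\dots\circ\sigma_1(1),\epsilon)$. Let $k=|Y|=2^{h+1}-1$.

\medskip\noindent\textbf{Claim.} The knowledge base is $k$-satisfiable iff the root of $Y$ is $(1,\epsilon)$.

\smallskip\noindent$(\Leftarrow)$
Interpret $\mathsf A$ by $Y$ and $\mathsf Z$ as in the ABox. Let $u$ consist of the edges from nodes of $Y$ to their parents, together with a loop at the root. Let $r$ consist of the asserted edges and this loop, and let $s$ consist of the $r$-edges that start outside $Y$. All hard axioms and assertions hold, and each node of $Y$ is the source of one violation of $r\sqsubseteq s$. The cost is $k$.

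\smallskip\noindent$(\Rightarrow)$
Suppose that the root is not $(1,\epsilon)$, and let $\I$ have finite cost. Then the root is not in $\mathsf A^\I$. Every $r$-edge leaving an element of $\mathsf A^\I$ violates $r\sqsubseteq s$. Each $x\in Y\cap\mathsf A^\I$ has such an edge to its parent. If the parent is not in $\mathsf A^\I$, then $x$ has a second one, to its $u$-successor.

Let $Y_x$ be the subtree of $Y$ with root $x$. We show by induction on its height that at least $|Y_x|$ violations start in $Y_x$, and at least $|Y_x|+1$ if $x$ or its parent is outside $\mathsf A^\I$. If $x\in\mathsf A^\I$, the subtrees of its children contribute at least $|Y_x|-1$, and we add the one or two edges just found. If $x\notin\mathsf A^\I$, then $x$ is not a leaf, and the subtrees of its two children contribute at least $(|Y_x|-1)+2$. At the root this gives $\omega(\I)\geq k+1$, which proves the claim.

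\medskip
Now suppose that constant-depth polynomial-size circuits decide BCS for $k\leq f(n)$, and fix $h$. For large $p$, the instance has an encoding of a fixed length $n$ with $p\leq n\leq p^3$, and $k\leq f(n)$. Each bit of the encoding is a constant or a disjunction of entries from one matrix row. Unfolding the circuits gives formulas for the permutation problem whose depth is a constant and whose size is at most $p^{c}$ for large $p$, with the depth and $c$ independent of $h$. For large $h$, this contradicts the lower bound.
\end{proof}

\section{Proofs for Section~\ref{sec:log} (Constant Depth for Logarithmic Cost Bounds)}

\begin{proof}[Proof of Lemma~\ref{lem:rounds}]
Let $C_0$ be the set $C$ after Step~1, and $C_i$ the set after $i$ iterations. The guiding interpretation has finite cost, so all its labels are closed. The marked individuals are therefore exactly the seeds, which lie in $C_0$. The first iteration admits every $b$ that forms a tight pair with a seed. From then on, an individual is exposed only if it is not placeable.

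Let $n_t(i)$ be the number of anonymous elements of type $t$ in $\F_{C_i}$, and let
\[
\Phi_i=\sum_t\min(M,n_t(i)).
\]
Each summand is non-increasing in $i$, and $\Phi_0\leq M\theta$. It suffices to show that the loop stops at $C_{i+1}$ if $\Phi_{i+1}=\Phi_i$.

In that case, for each $t$ we have $n_t(i+1)=n_t(i)$ or $n_t(i+1)\geq M$. An individual $b\notin C_{i+1}$ is placeable in $\F_{C_i}$, by an attachment whose support has size at most $M$. Keep this attachment on $C_i$, and move the anonymous part of its support injectively to anonymous elements of the same types in $\F_{C_{i+1}}$. Leave it empty elsewhere, in particular on $C_{i+1}\setminus C_i$. The star of $b$ is unchanged, so $b$ is placeable in $\F_{C_{i+1}}$. Thus no individual is exposed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
We identify $D$ with an initial segment of $\{1,\dots,N\}$ and write pairs as $(d,e)$ with $d<e$. All costs are truncated at $k+1$. Let $\rho=MN+k=O(\log n)$.

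\medskip\noindent\emph{Partial solutions.}
Call a label $L$ \emph{idle} for $(d,e)$ if $\omega_{de}(L)=0$, all roles of $L$ are open in $\pi_d$, and all roles of $L^-$ are open in $\pi_e$. Call a pair \emph{forced} if it has no idle label. A \emph{partial solution} labels a set $P$ of pairs that includes all forced pairs, has cost at most $k'$, and already gives each $d$ the profile $\pi_d$.

A partial solution extends to a solution by means of idle labels. Conversely, given a solution, select for each $d$ and $r$ exactly $\pi_d(r)$ elements $e$ with $r\in\lambda(d,e)$. Let $P$ consist of the corresponding pairs and all pairs of nonzero cost. If $r$ is not open in $\pi_d$, then all $e$ with $r\in\lambda(d,e)$ have been selected, so the labels outside $P$ are idle. Hence if there is a solution, there is a partial solution with $|P|\leq\rho$.

\medskip\noindent\emph{Guessing the labels.}
We use the following theorem of \citet{BEH81}. If $p\equiv1\pmod4$ is a prime with $p>\rho^2\,2^{4\rho}$, and $X,Y\subseteq\mathbb Z_p$ are disjoint sets of size at most $\rho$, then there is $z\in\mathbb Z_p$ such that $z-x$ is a square for all $x\in X$ and $z-y$ is a non-square for all $y\in Y$. By the prime number theorem for arithmetic progressions, there is such a prime with $(N+1)^2<p\leq n^{O(1)}$.

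Guess a number $p$ in this range and a residue $z_r$ for each $r\in R$, and put
\[
\chi(d,e)=\{r\in R\mid z_r-(dN+e)\text{ is a square modulo }p\}.
\]
This takes $O(\log n)$ bits, and $\chi$ is definable with arithmetic. The numbers $dN+e$ are distinct modulo $p$. Applying the theorem once for each $r$, we see that every partial solution with $|P|\leq\rho$ agrees on $P$ with some such $\chi$. It remains to choose the unforced pairs of $P$.

\medskip\noindent\emph{Guessing the degrees.}
The \emph{kind} of an unforced pair $(d,e)$ is $\kappa=(\chi(d,e),\omega_{de}(\chi(d,e)))$. Let $G_\kappa$ be the bipartite graph on two copies $D_1,D_2$ of $D$ that joins $d\in D_1$ to $e\in D_2$ for each unforced pair $(d,e)$ of kind $\kappa$.

For each $\kappa$ and each vertex $v$, guess the number $g_\kappa(v)$ of edges of $G_\kappa$ at $v$ that belong to $P$. To encode these numbers, write for each vertex in turn a separator followed by the kinds of its edges in $P$, with costs in unary. Each edge is listed twice and the costs sum to at most $k$, so $O(N+\rho+k)=O(\log n)$ bits suffice. The numbers $g_\kappa(v)$ are recovered by counting.

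An edge whose kind has label $L$ contributes $L$ to the star of its endpoint in $D_1$, and $L^-$ to the star of its endpoint in $D_2$. The numbers $g_\kappa(v)$ and the $\chi$-labels of the forced pairs therefore determine all profiles and the total cost. By polylogarithmic counting, we check that the profiles are the $\pi_d$ and that the cost is at most $k'$.

\medskip\noindent\emph{Realizing the degrees.}
Finally, we check that each $G_\kappa$ has a spanning subgraph with degrees $g_\kappa$. Write $g_\kappa(X)=\sum_{v\in X}g_\kappa(v)$. By the integral max-flow min-cut theorem, such a subgraph exists iff $g_\kappa(D_1)=g_\kappa(D_2)$ and
\[
g_\kappa(X)\leq g_\kappa(Y)+\#\{\text{edges of $G_\kappa$ between $X$ and $D_2\setminus Y$}\}
\]
for all $X\subseteq D_1$ and $Y\subseteq D_2$. The choice of $\kappa$, $X$ and $Y$ is a universal quantification over $O(\log n)$ bits, and each quantity is a polylogarithmic count.

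If a solution exists, the guesses taken from a partial solution with $|P|\leq\rho$ pass all checks. Conversely, suppose that some guesses pass. Different graphs $G_\kappa$ use disjoint sets of unforced pairs. The chosen subgraphs and the forced pairs, all labelled by $\chi$, therefore form a partial solution.
\end{proof}

\end{document}
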